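# On the Exact Cost of Computing Diversity in Adversarial Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The diversity of an adversarial ensemble is the amount by which its adversarial loss falls below the average adversarial loss of its members. Guo et al. (2025) proved that computing it exactly is NP-hard for two deep ReLU networks, and therefore turned to a first-order approximation. This work determines the cost of computing the true diversity to a given accuracy. We first show that, for every $l_p$ norm, two bounded and Lipschitz networks with one hidden layer suffice to make a constant additive error NP-hard. Testing for zero diversity is $\mathsf{P}^{\mathsf{NP}}$-hard, and is complete for this class when $p\in\{1,\infty\}$. We then measure the error $\eta$ relative to a sensitivity bound, such as the path norm. For $1<p<\infty$, we give a deterministic algorithm with running time $2^{O(\eta^{-\max\{p,2\}})}$ times a polynomial, at any depth and ensemble size. For $p=1$ the exponent is $O(\eta^{-2}\ln d)$ in dimension $d$, while for $p=\infty$ a constant error remains NP-hard. Both exponents are optimal in the query model. With access to the weights, their order can be improved if and only if circuit satisfiability is solvable in time subexponential in the number of inputs. The algorithm also estimates every term of an exact diversity decomposition.

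## 1. Introduction

Ensembles are a common defense against adversarial perturbations, and many training methods try to make their members diverse (Kariyappa & Qureshi, 2019; Pang et al., 2019; Yang et al., 2020). Without an adversary, the gain from averaging is an explicit function of the members' predictions (Krogh & Vedelsby, 1994; Wood et al., 2023). With an adversary, it depends on their behavior over a whole ball.

Guo et al. (2025, Theorem 3.1) proved that calculating this gain exactly is NP-hard for two ReLU networks whose depth grows with the instance. They then decomposed the diversity of the linearized learners. Their theorem does not say whether shallow networks are easier, whether NP is the right class, or when an approximation with guaranteed error is possible. This work answers these questions as follows:

- We strengthen the hardness theorem to **one hidden layer** and a **constant additive gap**, for bounded Lipschitz networks and every $l_p$ norm. We also show that testing for zero diversity is $\mathsf{P}^{\mathsf{NP}}$-hard, and $\mathsf{P}^{\mathsf{NP}}$-complete for $p\in\{1,\infty\}$ (Theorem 3.1).

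- We give a **deterministic approximation scheme** for the true diversity, for every finite $p$ (Theorem 4.2). It also estimates each term of a decomposition that uses no Taylor expansion.

- We prove that the exponent of the scheme is **optimal**. This holds unconditionally in the query model. For explicitly given networks, improving its order is equivalent to a subexponential algorithm for circuit satisfiability (Theorem 5.1).

The table lists the cost of additive error $\eta$ on the normalized instances of Section 2, omitting polynomial factors.

| Norm | Cost | Matching hardness |
|---|---|---|
| $p=1$ | $(2d)^{O(\eta^{-2})}$ | Theorem 5.1 |
| $1<p\le2$ | $2^{O(\eta^{-2})}$ | Theorem 5.1 |
| $2<p<\infty$ | $2^{O(\eta^{-p})}$ | Theorem 5.1 |
| $p=\infty$ | NP-hard for $\eta<1/108$ | Theorem 5.2 |

Section 2 fixes notation, and Section 3 treats hardness and decompositions. Section 4 presents the algorithm, Section 5 proves its optimality, and Section 6 concludes. Longer proofs are in the appendices.

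## 2. Preliminary

Fix $p\in[1,\infty]$, rational if finite. Let $1/p+1/q=1$ and $r=\max\{p,2\}$. Implied constants may depend on $p$. Write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$ and $\Delta_p^\epsilon=\{\delta\in\mathbb R^d:\|\delta\|_p\le\epsilon\}$. We set $\operatorname{sgn}(0)=1$.

Given learners $f_1,\dots,f_m$, their ensemble $\bar f=\frac1m\sum_jf_j$ and an example $(x,y)$, define
$$
L(f)=\max_{\delta\in\Delta_p^\epsilon}\ell(f(x+\delta),y),\qquad \mathrm{Div}=\frac1m\sum_{j=1}^mL(f_j)-L(\bar f).
$$
The loss is $\ell(t,y)=(t-y)^2$ unless stated otherwise. For $m=2$, this is the quantity in Theorem 3.1 of Guo et al. (2025). All input data are rational, and $N$ is their total bit length.

For a probability vector $\pi$, let
$$
|v|_\pi=\sum_i\pi_i|v_i|,\qquad \|v\|_\pi=\Big(\sum_i\pi_iv_i^2\Big)^{1/2},
$$
so that $|v|_\pi\le\|v\|_\pi$. An additive error needs a scale, which the next definition supplies.

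**Definition 2.1.** A *$B$-profile* of $f$ consists of a matrix $W$ whose rows satisfy $\|w_i\|_q\le1$ and a probability vector $\pi$ such that
$$
|f(x+\delta)-f(x+\delta')|\le B\,\|W(\delta-\delta')\|_\pi\quad\text{for all }\delta,\delta'\in\Delta_p^\epsilon. \tag{1}
$$

Every feedforward network with 1-Lipschitz coordinatewise activations has a profile that can be read from its weights. Let its weight matrices be $V_1,\dots,V_h$, and let $v_i$ be the nonzero rows of $V_1$. Take $w_i=v_i/\|v_i\|_q$. Propagating differences through the layers gives two choices, whatever the biases:

- *Path norm.* Let $g_i$ be the $i$-th entry of $|V_h|\cdots|V_2|$, with entrywise absolute values. Take $B=\sum_ig_i\|v_i\|_q$ and $\pi_i\propto g_i\|v_i\|_q$.
- *Spectral bound.* Take $B=(\sum_i\|v_i\|_q^2)^{1/2}\prod_{l\ge2}\|V_l\|_{\rm op}$ and $\pi_i\propto\|v_i\|_q^2$.

Irrational norms may be replaced by rational upper bounds. If each $f_j$ has a $B$-profile, then so does $\bar f$: stack the matrices, concatenate the vectors $\pi/m$, and apply Jensen's inequality.

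An instance is *normalized* if each learner comes with a $B$-profile, $B\epsilon\le1$, and $|f_j(x)-y|\le1$ for all $j$. Any instance with profiles can be normalized by rescaling the outputs and the label.

## 3. Theoretical Analysis of the True Diversity

### 3.1. Hardness with one hidden layer

**Theorem 3.1.** *Let $1\le p\le\infty$, and consider two ReLU networks with one hidden layer, with $x=0$, $y=0$ and $\epsilon=1$.*

*(i) It is NP-hard to distinguish $\mathrm{Div}=0$ from $\mathrm{Div}\ge1/108$. This holds even if both networks are 1-Lipschitz for the $l_p$ norm, take values in $[0,1]$ on the ball, and satisfy $L(f_1)=L(f_2)=1$.*

*(ii) Deciding whether $\mathrm{Div}=0$ is $\mathsf P^{\mathsf{NP}}$-hard under many-one reductions. For $p\in\{1,\infty\}$ it is $\mathsf P^{\mathsf{NP}}$-complete, and membership holds for ReLU ensembles of any size and depth.*

Unless $\mathsf P=\mathsf{NP}$, part (i) excludes every multiplicative approximation and every additive error below $1/216$. The individual adversarial losses are known in these instances, so all the difficulty lies in the interaction between the learners. By part (ii), neither zero nor positive diversity has short certificates in general, unless $\mathsf{NP}=\mathsf{coNP}$.

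The proof splits a formula between the two learners. One penalizes violated clauses, and the other penalizes non-Boolean inputs. Each is easy to attack, but they have a common optimal attack only if the formula is satisfiable. Appendix A gives the details.

**Relation to previous hardness results**

For a single network, verification is NP-hard (Katz et al., 2017), already with one hidden layer (Sälzer & Lange, 2021), and our clause and integrality penalties follow this line of work. Weng et al. (2018) proved inapproximability of the minimum adversarial distortion. Froese et al. (2026) proved parameterized hardness in the dimension and multiplicative inapproximability of a network's maximum. Theorem 3.1 concerns a difference of maxima, which is why the exact problem reaches beyond NP. Sections 4 and 5 take the accuracy as the parameter and leave the dimension unrestricted.

### 3.2. Exact decomposition for squared loss

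For a continuous function $g$, write its range on $x+\Delta_p^\epsilon$ as $[c_g-\rho_g,\,c_g+\rho_g]$. We abbreviate these centers and radii to $c_j,\rho_j$ for $f_j$ and to $\bar c,\bar\rho$ for $\bar f$. Let $c_0=\frac1m\sum_jc_j$.

**Proposition 3.2.** *For continuous learners,*
$$
\begin{aligned}
\mathrm{Div}={}&\underbrace{\frac1m\sum_j(c_j-c_0)^2}_{\text{prediction}}+\underbrace{\frac1m\sum_j\rho_j^2-\bar\rho^2}_{\text{oscillation}}\\
&+\underbrace{\frac2m\sum_j\rho_j|c_j-y|-2\bar\rho\,|\bar c-y|}_{\text{cross}}+\underbrace{(c_0-y)^2-(\bar c-y)^2}_{\text{drift}}.
\end{aligned}
$$

*Proof.* We have $L(g)=(|c_g-y|+\rho_g)^2$. Expand the squares and use $\frac1m\sum_j(c_j-y)^2=\frac1m\sum_j(c_j-c_0)^2+(c_0-y)^2$. ∎

For affine learners, $c_g=g(x)$ and $\rho_g=\epsilon\|\nabla g\|_q$. The drift then vanishes, and the other terms become the prediction, gradient and cross diversities of Guo et al. (2025, Theorem 3.2). The identity itself is elementary. Its use here is that Theorem 4.2 estimates all four terms to any accuracy, which derivatives at $x$ cannot do.

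*Example 1.* Take $d=1$, $x=y=0$, $\epsilon=1$, $f_1(t)=\sigma(t-1/2)$ and $f_2(t)=\sigma(-t-1/2)$. Both learners vanish near $x$, so a Taylor approximation of any order reports zero diversity. The true value is $1/4-1/16=3/16$.

### 3.3. Exact decomposition for cross-entropy loss

Let $y\in\{0,1\}$ and $\ell(t,y)=\ln(1+e^t)-yt$. The worst logit of $g$ is $t_g=c_g-(2y-1)\rho_g$, with probability $P_g=1/(1+e^{-t_g})$.

**Proposition 3.3.** *For continuous learners,*
$$
\mathrm{Div}=(P_{\bar f}-y)\Big(\frac1m\sum_jt_{f_j}-t_{\bar f}\Big)+\frac1m\sum_j\mathrm{KL}(P_{\bar f},P_{f_j}),
$$
*where $\mathrm{KL}$ is the Bernoulli divergence. Both terms are nonnegative.*

*Proof.* Direct substitution gives
$$
\ell(t_{f_j},y)-\ell(t_{\bar f},y)=(P_{\bar f}-y)(t_{f_j}-t_{\bar f})+\mathrm{KL}(P_{\bar f},P_{f_j}).
$$
Average over $j$. If $y=0$, each $t_g$ is a maximum, so both factors of the first term are nonnegative. If $y=1$, each $t_g$ is a minimum, so both are nonpositive. ∎

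The affine case is Theorem 3.4 of Guo et al. (2025). All our hardness results also hold for this loss, with the gaps halved. Indeed, every reduction uses $y=0$ and nonnegative outputs, where $\ln(1+e^t)$ is strictly convex with slope at least $1/2$.

## 4. Our Approximation Method

We search a small set of perturbations that depends only on the profile. Define
$$
\Gamma(\eta,d)=\begin{cases}\eta^{-2}\ln(2d)&\text{for }p=1,\\ \eta^{-r}&\text{for }1<p<\infty.\end{cases}
$$

**Lemma 4.1.** *Let $1\le p<\infty$ and $\eta\in(0,1]$. Given $W$ with rows in the unit $l_q$ ball and a probability vector $\pi$, one can construct, in deterministic time $2^{O(\Gamma(\eta,d))}\mathrm{poly}(N)$, a set $\mathcal N\subset\Delta_p^1$ of rational points such that*
$$
\min_{\delta'\in\mathcal N}\|W(\delta-\delta')\|_\pi\le\eta\quad\text{for every }\delta\in\Delta_p^1.
$$

For $p>1$, we rescale the columns of $W$, clip their large entries, and draw a pairwise independent sequence of columns. Every $W\delta$ is close to a signed sum over a subsequence that rarely uses late positions. There are only $2^{O(\eta^{-r})}$ such signed subsequences, so no logarithm appears in the exponent. The proof is in Appendix B.

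---

**Algorithm 1** Estimation of adversarial diversity

**Input:** learners $f_1,\dots,f_m$ with $B$-profiles, example $(x,y)$, radius $\epsilon$, accuracy $\eta$

1. Form the profile of $\bar f$ by stacking.
2. For each $g\in\{f_1,\dots,f_m,\bar f\}$, construct $\mathcal N_g$ by Lemma 4.1 and evaluate $g$ on $x+\epsilon\mathcal N_g$. Record the smallest value, the largest value and the largest loss $\hat L(g)$.

**Output:** $\widehat{\mathrm{Div}}=\frac1m\sum_j\hat L(f_j)-\hat L(\bar f)$, and the terms of Proposition 3.2 computed from the recorded ranges

---

**Theorem 4.2.** *Let $1\le p<\infty$ and $R=B\epsilon+\max_j|f_j(x)-y|$. Algorithm 1 is deterministic and uses $2^{O(\Gamma(\eta,d))}\mathrm{poly}(N)$ time and evaluations of the learners. It satisfies*
$$
|\widehat{\mathrm{Div}}-\mathrm{Div}|\le2\eta B\epsilon R,
$$
*and estimates each term of Proposition 3.2 within $8\eta B\epsilon R$. For cross-entropy with any number of classes, with (1) read in the maximum norm on logits, it satisfies $|\widehat{\mathrm{Div}}-\mathrm{Div}|\le2\eta B\epsilon$.*

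*Proof.* Put $\zeta=\eta B\epsilon$, and let $g$ be one of the $m+1$ functions. By (1) and Lemma 4.1, every value of $g$ on the ball is within $\zeta$ of an evaluated value. Hölder's inequality gives $\|W\delta\|_\pi\le\epsilon$ on $\Delta_p^\epsilon$, so $|g-y|\le R$ on the ball. Hence
$$
0\le L(g)-\hat L(g)\le2R\zeta.
$$
The error in the diversity is a difference of two numbers in $[0,2R\zeta]$, which proves the first bound. Cross-entropy is 2-Lipschitz in the maximum norm, so the same argument gives the last bound.

The estimates of $\rho_g$, $|c_g-y|$ and $|c_0-y|$ have error at most $\zeta$. Their true and estimated values lie in $[0,R]$, so a product of two of them changes by at most $2R\zeta$. Write the prediction term as $\frac1m\sum_j(c_j-y)^2-(c_0-y)^2$. Each of the four terms is then a combination of such products whose coefficients have total absolute value at most 4. ∎

For fixed $\eta$ and $1<p<\infty$, the algorithm thus runs on ReLU ensembles in polynomial time, with a degree independent of $\eta$. On normalized instances, running it with $\eta/4$ gives additive error $\eta$. Theorem 3.1(i) shows that the ordinary Lipschitz constant cannot take the place of $B$, unless $\mathsf P=\mathsf{NP}$.

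**Relation to previous covering methods**

Lemma 4.1 builds on Maurey's empirical method (Pisier, 1981), and its case $p=1$ is exactly that method. Covering bounds for linear classes and the exponent $\max\{p,2\}$ are familiar in learning theory (Zhang, 2002; Mendelson & Schechtman, 2004). For $p=2$, the existence of a cover of size $2^{O(\eta^{-2})}$ follows from Sudakov's inequality. Brandão & Harrow (2015) approximated operator norms by enumerating sparse averages and testing them through convex programming, and our last step follows theirs. What Lemma 4.1 adds is a deterministic construction for all $1<p<\infty$ whose exponent contains no logarithm of the dimension, the width or the accuracy.

## 5. Optimality of the Method

Tight running-time bounds are usually derived from the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026 (see Brunner et al., 2026), and we do not use it. We prove reductions in both directions, together with an unconditional query bound.

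### 5.1. Equivalence with circuit satisfiability

**Theorem 5.1.** *Let $1\le p<\infty$. There are dimensions $d_s\le\mathrm{poly}(s)$ and accuracies $\eta_s$, with $\eta_s=\Theta(s^{-1/r})$ for $p>1$ and $\eta_s=\Theta(\sqrt{(\ln s)/s})$ for $p=1$, such that $\Gamma(\eta_s,d_s)=O(s)$ and the following hold.*

*(i) A Boolean circuit with $s\ge2$ inputs can be transformed in polynomial time into a normalized instance of two ReLU networks on $\mathbb R^{d_s}$. Its diversity is $0$ if the circuit is unsatisfiable, and exceeds $2\eta_s$ otherwise.*

*(ii) The diversity of any normalized ReLU instance can be computed within $\eta$ in time $\mathrm{poly}(N,1/\eta)$, given an oracle for satisfiability of circuits with $O(\Gamma(\eta,d))$ inputs.*

*(iii) Suppose a randomized algorithm is given the profiles, but accesses the learners only through values and derivatives of any order at points of its choice. If it attains error $\eta_s$ with probability at least $2/3$ on all normalized pairs of ReLU networks on $\mathbb R^{d_s}$, then it needs at least $2^s/3$ queries.*

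*Consequently, error $\eta$ is attainable on normalized ReLU instances in time $2^{o(\Gamma(\eta,d))}\mathrm{poly}(N)$ if and only if satisfiability of circuits of size $S$ with $s$ inputs is decidable in time $2^{o(s)}\mathrm{poly}(S)$.*

With the usual effective reading of $o(\cdot)$, the last condition is equivalent to $\mathsf{FPT}=\mathsf{W[P]}$ (Abrahamson et al., 1995; Flum & Grohe, 2006). Improving the order of the exponent in Theorem 4.2 is therefore equivalent to this collapse.

The reduction places a Lipschitz bump at the codeword of each satisfying assignment. The main step is to compute this function exactly, at every real input, with a ReLU network of polynomial size. The proof is in Appendix C.

### 5.2. One hidden layer with bounded path norm

The networks in Theorem 5.1 are deep, and their profiles come from the construction rather than from weight norms. Almost the same lower bound holds for the simplest norm-bounded networks.

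**Theorem 5.2.** *Consider normalized instances of two ReLU networks with one hidden layer and path norm at most 3.*

*(i) For $p=\infty$, it is NP-hard to distinguish $\mathrm{Div}=0$ from $\mathrm{Div}\ge1/54$.*

*(ii) Let $p<\infty$ and $\beta\in(0,1)$. If error $\eta$ is attainable in time $2^{O(\Gamma(\eta,d)^{1-\beta})}\mathrm{poly}(N)$, then 3-SAT with $M$ clauses is decidable in time $2^{O(M^{1-\beta/2})}$.*

The conclusion of (ii) would contradict the Satisfiability Hypothesis of Stearns & Hunt (1990), which asserts that no fixed power can be saved in the exponent. The proof is in Appendix C.3.

## 6. Conclusion

Adversarial diversity is hard to approximate even for two bounded Lipschitz networks with one hidden layer. Relative to a sensitivity bound such as the path norm, it has a deterministic approximation scheme for every finite $p$, and none for $p=\infty$ unless $\mathsf P=\mathsf{NP}$. The exponent of the scheme is tight in the two senses of Theorem 5.1. These results are theoretical: the constants are large, and we do not propose Algorithm 1 as a training procedure. Two questions remain open. One is the exact class of the zero test for $1<p<\infty$. The other is whether the exponent can be reduced by a subpolynomial factor for one hidden layer.

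## A. Proof of Theorem 3.1

Let $\phi$ be a formula with $M$ clauses of three literals each, repetitions allowed, in which all $n$ variables occur. Encode true by $+1$ and false by $-1$, so that a literal is a function $\lambda(z)=\pm z_i$. Let $u(\phi)$ be the least fraction of clauses violated by an assignment. Let $\pi_i$ be the number of occurrences of variable $i$ divided by $3M$. Define
$$
H_1(z)=\frac1{3M}\sum_{\text{clauses }K}\sigma\Big(-1-\sum_{\lambda\in K}\lambda(z)\Big),\qquad H_2(z)=\sum_{i=1}^n\pi_i\big||z_i|-1\big|.
$$
Both are networks with one hidden layer, because
$$
\big||t|-1\big|=\sigma(-t-1)+\sigma(t+1)-2\sigma(t)+2\sigma(t-1). \tag{2}
$$

**Lemma A.1.** *Let $A\in\mathbb Q^{n\times d}$ and $\kappa>0$ satisfy $A\Delta_p^1\supseteq[-1,1]^n$ and $\kappa|A\delta|_\pi\le\|\delta\|_p$ for all $\delta$. Put*
$$
f_j(\delta)=1-\tfrac\kappa2H_j(A\delta),\qquad x=0,\quad y=0,\quad\epsilon=1.
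$$
*Then each $f_j$ is $\frac12$-Lipschitz for the $l_p$ norm, takes values in $[0,1]$ on the ball, and has $L(f_j)=1$. Moreover $\mathrm{Div}\ge\kappa u(\phi)/6$, and $\mathrm{Div}=0$ if $\phi$ is satisfiable.*

*Proof.* Both $H_j$ are nonnegative and 1-Lipschitz for $|\cdot|_\pi$, which gives the Lipschitz claim. Since $H_1(0)=0$ and $H_2$ vanishes on sign vectors, each $f_j$ has maximum 1 on the ball. The ball has diameter 2, so $f_j\ge0$ there and $L(f_j)=1$.

On a sign vector, $H_1$ equals $2/3$ times the fraction of violated clauses. A satisfying assignment is thus a common zero of $H_1$ and $H_2$, and it gives $L(\bar f)=1$. For every $z\in\mathbb R^n$ we have $H_2(z)=|z-\operatorname{sgn}z|_\pi$, so
$$
H_1(z)+H_2(z)\ge H_1(\operatorname{sgn}z)\ge\tfrac23u(\phi).
$$
Hence $0\le\bar f\le1-\kappa u(\phi)/6$ on the ball, and $\mathrm{Div}=1-(\max\bar f)^2\ge\kappa u(\phi)/6$. ∎

*Proof of Theorem 3.1(i).* Håstad (2001) proved that, for every $\zeta>0$, it is NP-hard to distinguish $u(\phi)=0$ from $u(\phi)\ge1/8-\zeta$. We use the threshold $1/9$.

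Choose rationals $\theta_i\in[\pi_i^{1/p}/2,\ \pi_i^{1/p}]$, and let $A=\operatorname{diag}(1/\theta_i)$ and $\kappa=1/2$. For $z\in[-1,1]^n$, the vector $(\theta_iz_i)_i$ lies in $\Delta_p^1$. Hölder's inequality gives
$$
\kappa|A\delta|_\pi\le\sum_i\pi_i^{1/q}|\delta_i|\le\|\delta\|_p.
$$
Lemma A.1 now yields the gap $1/108$. ∎

*Proof of Theorem 3.1(ii).* Krentel (1988) proved that the following problem is $\mathsf P^{\mathsf{NP}}$-complete: is a given formula $\psi(z_1,\dots,z_k)$ satisfiable, with $z_k$ true in its lexicographically largest satisfying assignment?

Replacing $\psi$ by $\psi\vee(\neg z_1\wedge\dots\wedge\neg z_k)$ preserves the answer and makes the formula satisfiable. Convert it to a 3-CNF $\phi$ by introducing gate variables, placed last in the order. Let $z^*$ be the largest satisfying assignment of $\phi$. We must decide whether $z_k^*=1$.

Define
$$
G_0(z)=3MH_1(z)+\sum_{i=1}^n2^{-i-1}|z_i-1|,
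$$
$$
G_1(z)=G_0(z)+(3M+2)\sum_{i=1}^n\big||z_i|-1\big|,\qquad G_2(z)=G_1(z)+\sigma(-z_k).
$$
On a sign vector, $G_0$ is twice the number of violated clauses plus $\sum_{i:z_i=-1}2^{-i}$. Its unique minimizer among sign vectors is therefore $z^*$. Since $G_0$ is $(3M+1)$-Lipschitz for the $l_1$ norm,
$$
G_1(z)\ge G_0(\operatorname{sgn}z)+\|z-\operatorname{sgn}z\|_1.
$$
Thus $z^*$ is the unique minimizer of $G_1$ on $\mathbb R^n$.

Let $U=G_2(0)+(6M+4)n^2$, which bounds $G_2$ on $[-n,n]^n$, and put $f_j(\delta)=U-G_j(n\delta)$. These networks have one hidden layer and satisfy $f_1\ge f_2\ge0$ on $\Delta_p^1$. This ball contains $z^*/n$.

If $z_k^*=1$, then $f_1$, $f_2$ and $\bar f$ attain the same maximum at $z^*/n$, so $\mathrm{Div}=0$. Conversely, suppose $\mathrm{Div}=0$, and let $\delta$ maximize $\bar f$. Equality then holds throughout
$$
\bar f(\delta)^2\le\tfrac12\big(f_1(\delta)^2+f_2(\delta)^2\big)\le\tfrac12\big(L(f_1)+L(f_2)\big).
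$$
So $f_1(\delta)=f_2(\delta)$ and $\delta$ maximizes $f_1$. This forces $n\delta=z^*$ and $\sigma(-z_k^*)=0$, which proves hardness.

For membership, let $p\in\{1,\infty\}$ and let $g$ be any ReLU network. For a fixed activation pattern, optimizing $g$ over the corresponding closed part of the ball is a linear program of polynomial size. Hence $\max g$ and $\min g$ are rationals of polynomial length. The questions "$\max g\ge t$" and "$\min g\le t$" are in NP, by guessing the pattern. Binary search with an NP oracle, followed by continued fractions, finds both values exactly. Doing this for $f_1,\dots,f_m$ and $\bar f$ computes $\mathrm{Div}$. ∎

## B. Proof of Lemma 4.1

### B.1. A sampling lemma

Fix a rational $p_0\in(1,2]$. Let $T$ and $D\ge2$ be powers of two, and put $J=TD$. Identify $[J]$ with the field $\mathbb F_J$, and $[D]$ with the strings of $\log_2D$ bits. For a seed $\omega=(\omega_0,\omega_1)\in\mathbb F_J^2$, let $k_t\in[D]$ consist of the first $\log_2D$ bits of $\omega_0+\omega_1t$. For a uniform seed, $k_1,\dots,k_J$ are uniform and pairwise independent.

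Reading $t$ as an integer, put $h_t=\lfloor(t/T)^{p_0-1}\rfloor$ and
$$
\Xi=\Big\{\xi\in\{-1,0,1\}^J:\ \sum_th_t|\xi_t|\le2T\Big\}.
$$

**Lemma B.1.** *We have $|\Xi|=2^{O(T)}$. Let $a_1,\dots,a_D$ be vectors with $\|a_k\|_\pi\le K$, and put*
$$
v(\omega,\xi)=\frac1T\sum_{t=1}^J\xi_ta_{k_t}.
$$
*For every $u\in\mathbb R^D$ with $\frac1D\sum_k|u_k|^{p_0}\le1$, there are a seed $\omega$ and $\xi\in\Xi$ such that*
$$
\Big\|v(\omega,\xi)-\frac1D\sum_ku_ka_k\Big\|_\pi\le\frac{3K}{\sqrt T}.
$$

*Proof.* Since $h_t\ge(t/T)^{p_0-1}-1$,
$$
|\Xi|\le e^{2T}\prod_t(1+2e^{-h_t})\le\exp\Big(2T+2eT\int_0^\infty e^{-z^{p_0-1}}dz\Big).
$$
The integral is finite because $p_0>1$.

Choose $\omega$ uniformly and set
$$
\xi_t=\operatorname{sgn}(u_{k_t})\,\mathbf 1\big[t\le T|u_{k_t}|\big].
$$
This rule is in the spirit of the Poisson functional representation (Li & El Gamal, 2018). As $|u_k|\le D$, exactly $\lfloor T|u_k|\rfloor$ indices $t\in[J]$ satisfy $t\le T|u_k|$. Therefore
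$$
\mathbb Ev=\frac1D\sum_k\frac{\lfloor T|u_k|\rfloor}{T}\operatorname{sgn}(u_k)\,a_k,
$$
which is within $K/T$ of the target.

The $t$-th summand of $v$ depends only on $k_t$, so pairwise independence gives
$$
\mathbb E\|v-\mathbb Ev\|_\pi^2\le\frac{K^2}{T^2}\sum_t\mathbb E|\xi_t|\le\frac{K^2}{T}\cdot\frac1D\sum_k|u_k|\le\frac{K^2}T.
$$
We also have
$$
\mathbb E\sum_th_t|\xi_t|\le\frac1D\sum_kT|u_k|\cdot|u_k|^{p_0-1}\le T.
$$
By Markov's inequality, $\|v-\mathbb Ev\|_\pi>2K/\sqrt T$ has probability at most $1/4$, and $\xi\notin\Xi$ has probability at most $1/2$. Some seed avoids both events. ∎

Dynamic programming counts the admissible completions for each position and remaining integer budget. The element of $\Xi$ with a given lexicographic rank can therefore be computed in time $\mathrm{poly}(J)$, and this rank has $O(T)$ bits.

### B.2. Construction of the set $\mathcal N$

**The case $p=1$.** Let $\mathcal N$ consist of all averages of $T=\lceil\eta^{-2}\rceil$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. Every $\delta\in\Delta_1^1$ is the mean of a random vector $Z$ in this set, and $\|WZ\|_\pi\le1$. The average $\delta'$ of $T$ independent copies satisfies $\mathbb E\|W(\delta'-\delta)\|_\pi^2\le1/T$. Finally, $|\mathcal N|\le(2d+1)^T$.

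For the rest of the proof, let $1<p<\infty$ and $\alpha=\eta/15$.

**Step 1: balancing the columns.** We use a change of density, a standard device in Banach space theory (e.g., Bourgain et al., 1989). Put $\nu_l=\sum_i\pi_i|w_{il}|^q$ for $l\in[d]$, so that $\sum_l\nu_l\le1$. Let $D\in[4d,8d)$ be a power of two. From approximations of the $\nu_l$, compute positive integers $m_l$ with
$$
D\nu_l/2\le m_l\le D\nu_l/2+2.
$$
Then $\sum_lm_l\le D$.

Form a list $b_1,\dots,b_D$ containing $m_l$ copies of $(D/m_l)^{1/q}We_l$ for each $l$, padded with zeros. For $\delta\in\Delta_p^1$, let $u\in\mathbb R^D$ contain $(D/m_l)^{1/p}\delta_l$ in the corresponding positions and zeros elsewhere. By construction,
$$
W\delta=\frac1D\sum_ku_kb_k,\qquad\frac1D\sum_k|u_k|^p\le1, \tag{3}
$$
$$
\frac1D\sum_k|b_k(i)|^q\le1\ \text{ for all }i,\qquad\sum_i\pi_i|b_k(i)|^q\le2\ \text{ for all }k. \tag{4}
$$

**Step 2: clipping.** We construct vectors $a_k$, independent of $\delta$, such that
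$$
\|a_k\|_\pi^2\le2\alpha^{2-r},\qquad\Big\|W\delta-\frac1D\sum_ku_ka_k\Big\|_\pi\le2\alpha. \tag{5}
$$
If $p\le2$, take $a_k=b_k$. Then $q\ge2$, and (4) gives $\|a_k\|_\pi^2\le2^{2/q}\le2$.

If $p>2$, obtain $a_k$ by clipping the entries of $b_k$ to $[-\tau,\tau]$, where $\tau=\alpha^{1-p}$. By (4),
$$
\|a_k\|_\pi^2\le2\tau^{2-q}=2\alpha^{2-p}.
$$
Let $z=\frac1D\sum_ku_k(b_k-a_k)$. Since $|b_k(i)-a_k(i)|\le|b_k(i)|\,\mathbf 1[|b_k(i)|>\tau]$, Hölder's inequality and the first part of (4) give
$$
|z_i|^p\le\frac1D\sum_k|u_k|^p\,\mathbf 1\big[|b_k(i)|>\tau\big].
$$
By the second part of (4), each set $\{i:|b_k(i)|>\tau\}$ has $\pi$-measure at most $2\tau^{-q}=2\alpha^p$. With (3), this gives $\sum_i\pi_i|z_i|^p\le2\alpha^p$. As $p>2$, we obtain $\|z\|_\pi\le2^{1/p}\alpha$, which proves (5).

**Step 3: enumeration.** Apply Lemma B.1 with $p_0=\min\{p,2\}$, $K^2=2\alpha^{2-r}$ and a power of two $T\in[\alpha^{-r},2\alpha^{-r}]$. Its error is at most $3\sqrt2\,\alpha\le5\alpha$. By (5), every point of $W\Delta_p^1$ is then within $7\alpha$ of one of the $J^2|\Xi|$ vectors $v(\omega,\xi)$.

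**Step 4: returning to the ball.** For each such $v$, compute a rational $\delta_v\in\Delta_p^1$ with
$$
\|W\delta_v-v\|_\pi\le\min_{\delta\in\Delta_p^1}\|W\delta-v\|_\pi+\alpha.
$$
The objective is convex and 1-Lipschitz for the $l_p$ norm, and $v$ is computable to any precision in polynomial time. The ellipsoid method therefore finds such a point in polynomial time (Grötschel et al., 1988), with a slight final shrinking to ensure feasibility.

Let $\mathcal N$ be the set of all $\delta_v$. If $\|W\delta-v\|_\pi\le7\alpha$, then
$$
\|W(\delta-\delta_v)\|_\pi\le7\alpha+8\alpha=\eta.
$$
The total time is $2^{O(\eta^{-r})}\mathrm{poly}(N)$. ∎

## C. Appendix for Section 5

### C.1. Two lemmas

**Lemma C.1.** *Let $1\le p<\infty$ and $n\ge2$. In time $\mathrm{poly}(n)$, one can construct $W\in\mathbb Q^{n\times d}$ with rows in the unit $l_q$ ball, and a rational $\kappa\in(0,1]$, such that*
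$$
W\Delta_p^1\supseteq\kappa[-1,1]^n.
$$
*Here $\kappa=\Theta(n^{-1/r})$ for $p>1$, and $\kappa=\Theta(\sqrt{(\ln n)/n})$ for $p=1$. In particular, $\Gamma(c\kappa,d)=O(n)$ for every constant $c>0$.*

*Proof.* For $p\ge2$, take $W=I$ and $\kappa\in[n^{-1/p}/2,\ n^{-1/p}]$. In the other cases, comparing support functions shows that it suffices to prove $\|W^Ta\|_q\ge\kappa\|a\|_1$ for all $a\in\mathbb R^n$.

For $1<p<2$, let $d\in[n,2n)$ be a power of two. Take $n$ rows of the Sylvester–Hadamard matrix of order $d$, scaled by a rational in $[d^{-1/q}/2,\ d^{-1/q}]$. Since $q>2$ and the rows are orthogonal,
$$
\|W^Ta\|_q\ge\|a\|_2/2\ge\|a\|_1/(2\sqrt n).
$$
Take $\kappa=1/(2\lceil\sqrt n\rceil)$.

For $p=1$, split $[n]$ into $b=\lceil\log_2n\rceil$ blocks of size at most $t=\lceil n/b\rceil$. Construct a multiset $\mathcal H\subset\{\pm1\}^n$ of polynomial size whose coordinates are uniform and 4-wise independent (Alon et al., 1986). The columns of $W$ are the vectors of $\mathcal H$, each taken with all $2^b$ sign changes of whole blocks. Thus $d\le\mathrm{poly}(n)$.

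For a block $I$ and a uniform $h\in\mathcal H$, the variable $X=\langle h_I,a_I\rangle$ has $\mathbb EX^2=\|a_I\|_2^2$ and $\mathbb EX^4\le3\|a_I\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|a_I\|_2/\sqrt3$, as in Berger (1997). Hence
$$
\|W^Ta\|_\infty=\max_{h\in\mathcal H}\sum_I|\langle h_I,a_I\rangle|\ge\sum_I\frac{\|a_I\|_2}{\sqrt3}\ge\frac{\|a\|_1}{\sqrt{3t}}.
$$
Take $\kappa=1/\lceil\sqrt{3t}\rceil$. ∎

We next use good error-correcting codes (e.g., Spielman, 1996). There is a rational constant $\gamma\in(0,1/4]$ with the following property. For each $s$, there are $n=\Theta(s)$ and maps
$$
\mathrm{Enc}:\{\pm1\}^s\to\{\pm1\}^n,\qquad\mathrm{Dec}:\{\pm1\}^n\to\{\pm1\}^s,
$$
computable uniformly in polynomial time, such that $\mathrm{Dec}(b)=a$ whenever $b$ differs from $\mathrm{Enc}(a)$ in at most $2\gamma n$ positions.

In this subsection and the next, $\pi$ is uniform on $[n]$. For a circuit $C$ with $s$ inputs, define
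$$
G_C(z)=\max\Big\{0,\ \gamma-\min_{a:\,C(a)=1}|z-\mathrm{Enc}(a)|_\pi\Big\},
$$
with $G_C\equiv0$ if $C$ is unsatisfiable. This function is 1-Lipschitz for $|\cdot|_\pi$, takes values in $[0,\gamma]$, and vanishes at $0$.

Suppose that $|z-\mathrm{Enc}(a)|_\pi\le\gamma$. At most $2\gamma n$ coordinates of $z$ then differ from those of $\mathrm{Enc}(a)$ by $1/2$ or more. Consequently,
$$
\mathrm{Dec}\big(\operatorname{sgn}(z-\theta\mathbf 1)\big)=a\quad\text{for every }\theta\in[-\tfrac12,\tfrac12]. \tag{6}
$$

The next proof combines two devices from the complexity of equilibria: encoding by good codes (Rubinstein, 2016) and rounding at several shifted thresholds (Daskalakis et al., 2009).

**Lemma C.2.** *A ReLU network computing $G_C$ exactly on $\mathbb R^n$ can be constructed from $C$ in polynomial time.*

*Proof.* Build a Boolean circuit for $b\mapsto(\mathrm{Enc}(\mathrm{Dec}(b)),\,C(\mathrm{Dec}(b)))$. Replace AND, OR and NOT by $\min$, $\max$ and negation. This gives ReLU networks $e(b)\in\mathbb R^n$ and $c(b)\in\mathbb R$ that agree with the circuit on sign vectors. Each of their outputs is 1-Lipschitz for the $l_\infty$ norm. For $b\in[-1,1]^n$, put
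$$
\Psi(b,z)=|z-e(b)|_\pi+(1-c(b))+2\sum_i(1-|b_i|).
$$
Since $\|b-\operatorname{sgn}b\|_\infty\le\sum_i(1-|b_i|)$, we have $\Psi(b,z)\ge\Psi(\operatorname{sgn}b,z)$. At a sign vector, $\Psi$ is either at least 2, or equal to the distance from $z$ to the codeword of a satisfying assignment. Therefore
$$
\gamma-\Psi(b,z)\le G_C(z)\quad\text{for all }b\in[-1,1]^n. \tag{7}
$$

Choose $n+1$ disjoint closed intervals $I_0,\dots,I_n\subset[-\frac12,\frac12]$, each of length $1/(2n+2)$. Let $b^t(z)$ apply to every coordinate of $z$ the continuous ramp that equals $-1$ to the left of $I_t$, equals $1$ to its right, and is affine on $I_t$. We claim that
$$
G_C(z)=\max\Big\{0,\ \max_{0\le t\le n}\big(\gamma-\Psi(b^t(z),z)\big)\Big\}. \tag{8}
$$
By (7), the right side is at most $G_C(z)$, so equality holds when $G_C(z)=0$. Suppose $G_C(z)>0$, and let $a$ attain the minimum in its definition. Some interval $I_t$ contains none of the $n$ coordinates of $z$. Then $b^t(z)$ is a sign vector, and it decodes to $a$ by (6). Hence $\gamma-\Psi(b^t(z),z)=G_C(z)$.

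The right side of (8) is a ReLU network of polynomial size. ∎

### C.2. Proof of Theorem 5.1

*Part (i).* Take $W$ and $\kappa$ from Lemma C.1 for the code length $n$. Set $x=0$, $y=0$, $\epsilon=1$ and
$$
f_1(\delta)=\tfrac12+\kappa G_C(W\delta/\kappa),\qquad f_2(\delta)=\tfrac12-\kappa G_C(W\delta/\kappa).
$$
Both networks take values in $[0,1]$ and have $(W,\pi)$ as a 1-profile, so the instance is normalized. Also $\bar f\equiv1/2$, and $L(f_2)=1/4$ because $G_C(0)=0$.

If $C$ is unsatisfiable, then $\mathrm{Div}=0$. Otherwise, by Lemma C.1, $W\delta/\kappa$ is the codeword of a satisfying assignment for some $\delta\in\Delta_p^1$. Then
$$
\mathrm{Div}=\tfrac12\Big(\big(\tfrac12+\kappa\gamma\big)^2-\tfrac14\Big)\ge\frac{\kappa\gamma}2.
$$
Take $\eta_s=\kappa\gamma/5$ and $d_s=d$. Their stated orders follow from Lemma C.1.

*Part (ii).* With accuracy $\eta/5$, Algorithm 1 has error at most $4\eta/5$. It therefore suffices to find each $\hat L(g)$ within $\eta/10$.

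For $p>1$, loop over the $J^2\le\mathrm{poly}(d,1/\eta)$ seeds. For a fixed seed, a point of $\mathcal N_g$ is determined by the rank of $\xi\in\Xi$, which has $O(\eta^{-r})$ bits. For $p=1$, a point is determined by $O(\eta^{-2}\ln(2d))$ bits directly.

In both cases, the point and its loss are computable from these bits in time $\mathrm{poly}(N,1/\eta)$. We can thus build a circuit of polynomial size, with only these bits as inputs, that accepts when they describe a point whose loss exceeds a given threshold. Binary search over the threshold finds $\hat L(g)$ to the required precision.

*Part (iii).* Consider the instances of part (i) for an unsatisfiable circuit and for the $2^s$ circuits that accept exactly one assignment $a$. They share the same profile. The instance for $a$ agrees with the constant instance outside the closed set
$$
S_a=\{\delta:\ |W\delta/\kappa-\mathrm{Enc}(a)|_\pi\le\gamma\}.
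$$
These sets are pairwise disjoint by (6).

Run an algorithm making at most $Q$ queries on the constant instance. For some $a$, it queries $S_a$ with probability at most $Q/2^s$. Whenever it avoids $S_a$, its run on the instance for $a$, with the same random bits, is identical. The two diversities differ by more than $2\eta_s$. Success with probability $2/3$ on both instances therefore requires $Q/2^s\ge1/3$.

Finally, part (i) turns an algorithm with exponent $o(\Gamma)$ into a satisfiability algorithm with exponent $o(s)$. Part (ii) gives the converse, since $\mathrm{poly}(1/\eta)\le\mathrm{poly}(\Gamma)$. ∎

### C.3. Proof of Theorem 5.2

Let $\phi$ be a formula on $n$ variables, with $\pi$ as in Appendix A. For $p=\infty$, take $W=I$ and $\kappa=1$. For $p<\infty$, take $W$ and $\kappa$ from Lemma C.1. The matrix $A=W/\kappa$ satisfies the hypotheses of Lemma A.1, since $|W\delta|_\pi\le\|\delta\|_p$.

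The resulting networks have $(W,\pi)$ as a $\frac12$-profile, so the instance is normalized. Their path norms are at most $1/2$ and $3$, by the definition of $H_1$ and by (2).

For $p=\infty$, Lemma A.1 and the threshold $1/9$ in Håstad's theorem give the gap $1/54$. This proves (i).

For (ii), we use the quasilinear PCP theorem of Dinur (2007). It transforms a 3-CNF with $M$ clauses, in polynomial time, into a 3-CNF $\phi$ with $M\,\mathrm{polylog}\,M$ clauses. If the original formula is satisfiable, then $u(\phi)=0$. Otherwise $u(\phi)\ge u_0$, for an absolute constant $u_0>0$.

By Lemma A.1, error $\eta=\kappa u_0/13$ distinguishes these cases. By Lemma C.1, $\Gamma(\eta,d)=O(n)\le M\,\mathrm{polylog}\,M$. The assumed algorithm therefore decides the original formula in time $2^{O(M^{1-\beta/2})}$. ∎
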